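# Time–Approximation Trade-offs for Chance Constrained Covering Problems with Equiprobable Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance constrained covering problem with $N$ equiprobable scenarios asks for a cheapest nonnegative vector that satisfies all but $k=\epsilon N$ of $N$ systems of $m$ covering inequalities. Ahmed and Xie obtained the approximation ratio $k+1$, and a ratio $\Gamma\le\sigma/(\sigma-1)$ when the risk may grow by a factor $\sigma$. In this paper, we study how much time a better ratio requires. For fixed $m\ge2$ and every $\gamma\ge3$, we find a feasible $\gamma$-approximate solution in expected time $2^{\tilde O(k/\gamma^{3+1/(m-1)})}$ times a polynomial in the input size. The exponential factor does not depend on the number of variables. A deterministic variant handles unrestricted $m$, with the number of variables in the base of the exponential. We also obtain the polynomial time bicriteria ratio $O(\Gamma^{1-1/m}\log(mk))$, without the logarithm for 0/1 constraint data. Finally, we assume the randomized exponential time hypothesis and show that both exponents are optimal when $m$ is fixed and $\gamma$ and $\sigma-1$ are fixed powers of $k$.

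## 1 Introduction

The subject of this paper is the chance constrained covering problem

$$v^*=\min_{x\in\mathbb R^n_+,\;z\in\{0,1\}^N}\Big\{c^\top x:\ A^ix\ge z_ib^i\ \ \forall i\in[N],\ \ \sum_{i\in[N]}z_i\ge(1-\epsilon)N\Big\},\tag{1}$$

where the systems $A^ix\ge b^i$ are equally likely scenarios and $\epsilon\in(0,1)$ is the permitted risk. Throughout, we assume that

- (a) $c\in\mathbb Q_+^n$, $A^i\in\mathbb Q_+^{m\times n}$, $b^i\in\mathbb Q_+^m$, and (1) is feasible,
- (b) $m\ge2$ (a single row can be repeated), and
- (c) $k:=\epsilon N$ is a positive integer (rounding $\epsilon$ down to a multiple of $1/N$ does not change (1)).

For $\sigma\in[1,1/\epsilon)$, a vector $x\ge0$ is *$(\sigma,\gamma)$-approximate* if it violates at most $\sigma k$ scenarios and $c^\top x\le\gamma v^*$.

Problem (1) is NP-hard [13]. Xie and Ahmed [17] showed that scaling a solution of a convex relaxation gives $\gamma=\sigma/(\sigma-1)$. Ahmed and Xie [1, Theorem 7] sharpened this to

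$$\Gamma:=\frac{1+\lfloor\sigma k\rfloor}{1+\lfloor\sigma k\rfloor-k},$$

which equals $k+1$ for $\sigma=1$. The ALSO-X method [10] also attains $k+1$. Both analyses are tight for their algorithms.

Better ratios are known for related combinatorial problems. Cygan et al. [6] cover $\ell$ requests simultaneously in each of a fixed number $m$ of set systems, with ratio $\tilde O(\ell^{1-1/m})$. Chlamtáč, Dinitz and Makarychev [4] minimize the union of a prescribed number out of $N$ sets, with ratio $O(N^{1/4+\eta})$ for any $\eta>0$. Chlamtáč, Makarychev and Vakilian [5] obtain cube-root ratios for red-blue set cover and for monotone circuits of depth four. Our algorithm builds on their plan of buying the items of high degree, guessing one further item, and solving a linear program on its neighborhood.

In this paper, we determine for each fixed $m$ how running time, risk and cost trade against each other. Write $\gamma=k^\beta$ and $\sigma=1+k^{-\alpha}$ with constants $\alpha,\beta>0$, let $k$ be large, and put

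$$\theta:=\frac{m-1}{3m-2},\qquad\text{so that}\qquad\frac1\theta=3+\frac1{m-1}.$$

- If $\beta>\min\{\theta,\alpha(1-1/m)\}$, then polynomial time suffices.
- If $\beta<\min\{\theta,\alpha(1-1/m)\}$, then expected time $2^{\tilde O(k^{1-\beta/\theta})}\,\mathrm{poly}$ suffices, even with $\sigma=1$. Under the randomized exponential time hypothesis, the exponent $1-\beta/\theta$ cannot be lowered, even with $\sigma=1+k^{-\alpha}$.

Thus, away from the boundary between these cases, extra risk either makes the problem polynomial or leaves the exponent unchanged.

The main obstacle in the upper bound is that guessing $g$ variables takes time $n^g$, and $n$ may be exponentially larger than $k$. We adapt the container method [2, 11, 15] to show that either a random set of scenarios is cheap to satisfy, or the guessed variables can be replaced by $O(g)$ guessed rows. Section 2 presents the algorithms and Section 3 the lower bound.

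*Notation:* We write $[N]=\{1,\dots,N\}$, $e$ for the all-ones vector, and $|x|=e^\top x$ for $x\ge0$. The symbol poly denotes a fixed polynomial in the input length, and $\tilde O$ hides polylogarithmic factors, which in our bounds for fixed $m$ are powers of $\log 2k$. We put $\Lambda=\lceil\log_2(4mk)\rceil$.

## 2 Bicriteria approximation

### 2.1 Approximation guarantees

**Theorem 1** *Consider (1) under assumptions (a)–(c), and let $g\in[k]$. The following hold with absolute implied constants.*

- *(i) For every $\sigma\in[1,1/\epsilon)$, a $(\sigma,O(\Lambda\Gamma^{1-1/m}))$-approximate solution can be computed in deterministic polynomial time. The factor $\Lambda$ can be omitted if all entries of all $A^i$ and $b^i$ are 0 or 1.*
- *(ii) A $(1,O(\Lambda^2(k/g)^\theta))$-approximate solution can be computed in deterministic time $(n+2k)^g\,\mathrm{poly}$.*
- *(iii) A $(1,O(m\Lambda^5(k/g)^\theta))$-approximate solution can be computed by a Las Vegas algorithm in expected time $(2mk)^{2g}\,\mathrm{poly}$.*

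**Corollary 1** *For fixed $m$ and every $\gamma\ge3$, a feasible solution of (1) of cost at most $\gamma v^*$ can be computed in expected time $2^{\tilde O(k/\gamma^{3+1/(m-1)})}\,\mathrm{poly}$.*

The proofs are completed in Section 2.5.

### 2.2 Reduced instances

We call an instance *reduced* if

- it has at most $2k$ scenarios, each with at most $m$ rows,
- all costs and right-hand sides equal 1,
- every nonzero coefficient is a power of two in $[1,2mk)$, and
- some $x^\circ\ge0$ with $|x^\circ|=1$ violates at most $k$ scenarios.

The vector $x^\circ$ is used only in the analysis.

**Lemma 1** *To obtain a $(\sigma,8\gamma+16)$-approximate solution of (1), it suffices to find, in a reduced instance, a vector of cost at most $\gamma$ that violates at most $\sigma k$ scenarios. The reduction takes polynomial time and tries $O(\log 2k)$ guesses.*

*Proof:* Delete the rows with right-hand side zero. Give each variable of zero cost a value that satisfies every row containing it, and delete it together with those rows. Scale rows and variables so that all right-hand sides and costs are 1. We may assume $v^*>0$, since otherwise $x=0$ is feasible.

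Let $(\hat x,\hat z)$ solve the linear programming relaxation. Since $\sum_i(1-\hat z_i)\le k$, at most $k$ indices have $\hat z_i<1/(k+1)$. Hence $|\hat x|\le v^*\le(k+1)|\hat x|$, as in [1]. By trying $O(\log2k)$ common scalings of the variables, we may therefore assume $1/8\le v^*\le1/4$.

The vector $2\hat x$ costs at most $1/2$ and violates fewer than $2k$ scenarios. Add it to the solution and discard the scenarios it satisfies. Satisfy and delete each remaining row that has a coefficient of at least $2mk$. This costs at most $1/(2mk)$ per row, and at most 1 in total.

Finally, replace coefficients below 1 by zero and round the others down to powers of two. This only tightens the constraints. In a row satisfied by an optimal solution $x^*$, the discarded coefficients contributed at most $1/4$, so the new left-hand side is at least $3/8$. Thus $x^\circ=x^*/|x^*|\ge4x^*$ has the required property. The total cost is at most $\gamma+2\le(8\gamma+16)v^*$. $\square$

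In the rest of this section the instance is reduced, and rows of different scenarios are regarded as distinct. The scenario containing a row is its *owner*. The powers of two in $[1,2mk)$ are called *levels*, and there are at most $\Lambda$ of them.

For $v\in[n]$ and a level $a$, the *atom* $(v,a)$ is the set of rows in which $x_v$ has coefficient $a$. *Buying* this atom means adding $1/a$ to $x_v$, which satisfies all its rows. Let $\Lambda_0\in[\Lambda]$ bound the number of nonempty atoms of any one variable. For 0/1 data in (1) we can take $\Lambda_0=1$.

---

**Algorithm 1**

1. Set $\bar x\leftarrow0$.
2. **while** $\bar x$ violates more than $\sigma k$ scenarios **do**
3. &emsp;Let $U$ be the set of violated scenarios, $u=|U|$ and $\ell=u-k$.
4. &emsp;Generate candidate vectors $x\ge0$. Let $s(x)$ be the number of scenarios in $U$ satisfied by $x$ alone.
5. &emsp;Add to $\bar x$ a candidate of least *price* $\ell\,|x|/\min\{\ell,s(x)\}$.
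6. **end while**
7. **output** $\bar x$.

---

A run is abandoned if no candidate has $s(x)>0$. This bounds the running time for the incorrect guesses in Lemma 1, and we keep the cheapest output over all guesses.

We now fix one iteration, so that $1\le\ell\le k$ and $u\le2k$. Let $R\subseteq U$ consist of the scenarios satisfied by $x^\circ$. Then $|R|\ge\ell$, and $x^\circ$ together with the indicator vector of $R$ belongs to

$$Z=\{(x,z)\in\mathbb R^n_+\times[0,1]^U:\ |x|\le1,\ A^ix\ge z_ie\ \ \forall i\in U\}.$$

### 2.3 Rounding

Scaling gains nothing from a scenario whose $z_i$ stays below 1. The next lemma gains about $z_i^m$ from it. The proof is randomized rounding, made deterministic by a pessimistic estimator (cf. [14]).

**Lemma 2** *Let $x\ge0$ and $z\in[0,1]^U$ satisfy $A^ix\ge z_ie$ for all $i\in U$, and let $\mu=\sum_iz_i^m>0$. In polynomial time one can compute $x'$ with*

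$$s(x')\ge\mu/2\qquad\text{and}\qquad|x'|\le5\Lambda_0|x|+\log_2(2u/\mu).$$

*Proof:* For a vector $\pi$ with one entry in $[0,1]$ for each nonempty atom, define

$$F(\pi)=|\{i:z_i\ge\tfrac12\}|+\sum_{i:\,z_i<1/2}\ \prod_{\text{rows }r\text{ of }i}\Big(1-\prod_{(v,a)\ni r}(1-\pi_{va})\Big),\qquad G(\pi)=\prod_{(v,a)}\Big(1+\frac{\pi_{va}}a\Big).$$

Take $\pi_{va}=\min\{1,2ax_v\}$. If $z_i<1/2$, the factor of each row of $i$ is at least $1-\exp(-2z_i)\ge z_i$. Hence $F(\pi)\ge\mu$. Also $G(\pi)\le\exp(2\Lambda_0|x|)\le2^{3\Lambda_0|x|}$.

In each single coordinate, $G$ is affine. The function $F$ is convex in each coordinate, because it is a sum of products of nonnegative nondecreasing affine functions. Put $\lambda=\mu/(2G(\pi))$. We can move the coordinates to 0 or 1, one at a time, without decreasing $F-\lambda G$. The resulting $\pi'$ satisfies $F(\pi')-\lambda G(\pi')\ge\mu/2$. Since $F\le u$, we get

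$$F(\pi')\ge\mu/2\qquad\text{and}\qquad G(\pi')\le2uG(\pi)/\mu.$$

Obtain $x'$ from $2x$ by buying the atoms selected by $\pi'$. Then $s(x')\ge F(\pi')$. As $1+y\ge2^y$ on $[0,1]$, the atoms cost at most $\log_2G(\pi')$. $\square$

**Lemma 3** *In polynomial time one can compute $x'$ with $s(x')\ge\ell/4$ and $|x'|=O(\Lambda_0(u/\ell)^{1-1/m})$.*

*Proof:* Find $(x,z)\in Z$ with $|z|\ge\ell$. Put $\tau=\lceil2(u/\ell)^{1-1/m}\rceil$ and $z_i'=\min\{1,\tau z_i\}$. If $z_i\ge\ell/(2u)$, then $(z_i')^m\ge z_i$, and these $z_i$ sum to at least $\ell/2$. Apply Lemma 2 to $(\tau x,z')$. Its additive term is at most $\log_2(4u/\ell)=O((u/\ell)^{1/2})$. $\square$

Now put $\rho=\lceil(2k/g)^\theta\rceil$, so that

$$u^{1-1/m}\le g^{1-1/m}\rho^{3-2/m}.\tag{2}$$

We aim for a price close to $\rho$. This will be easy unless $g\rho<\ell<g\rho^2$. In that range we use weights that concentrate on $R$. For $\kappa\ge1$, call $\omega\in[0,1]^U$ a *$\kappa$-focus* if

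$$\sum_{i\in U}\omega_i\le\frac{gu}\ell\qquad\text{and}\qquad\sum_{i\in R}\omega_i\ge\frac{g\rho}\kappa.$$

**Lemma 4** *Suppose $g\rho\le\ell\le g\rho^2$. Given $\kappa$ and a $\kappa$-focus $\omega$, one can compute a vector of price $O(\kappa\Lambda\rho)$ in polynomial time.*

*Proof:* Let $(x,z)$ maximize $\omega^\top z$ over $Z$, and number the scenarios so that $z_1\ge\dots\ge z_u$. Put $D=\lceil gu/\ell\rceil\le\min\{u,2gu/\ell\}$. Then

$$\sum_{j\le D}z_j\ge\omega^\top z\ge g\rho/\kappa.$$

*Case 1.* $\sum_{j\le\ell}z_j\ge g\rho/(2\kappa)$. Since $\sum_{j\le\ell}1/j\le\Lambda$, some $j\le\ell$ has $jz_j\ge g\rho/(2\kappa\Lambda)$. The vector $x/z_j$ satisfies $j$ scenarios. Its price is at most $\ell/(jz_j)\le2\kappa\Lambda\rho$.

*Case 2.* Otherwise $D>\ell$ and $\sum_{\ell<j\le D}z_j\ge g\rho/(2\kappa)$. Put $\tau=4\kappa\rho$ and $\mu=\sum_j\min\{1,\tau z_j\}^m$. We claim that $\mu\ge\ell$. This is clear if $\tau z_\ell\ge1$. If not, the numbers $\tau z_j$ with $\ell<j\le D$ are below 1 and sum to at least $2g\rho^2$. Convexity gives $\mu\ge D^{1-m}(2g\rho^2)^m$. This is at least $\ell$, because (2), $m\ge2$ and $\ell\ge g\rho$ imply

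$$D^{1-1/m}\ell^{1/m}\le2(gu)^{1-1/m}\ell^{2/m-1}\le2g^{2-2/m}\rho^{3-2/m}(g\rho)^{2/m-1}=2g\rho^2.$$

Lemma 2, applied to $\tau x$, now satisfies at least $\ell/2$ scenarios at cost at most $20\kappa\Lambda\rho+\Lambda$. $\square$

### 2.4 Finding a focus

Our first construction guesses $g$ variables.

**Lemma 5** *Suppose $g\rho\le\ell$. In time $n^g\,\mathrm{poly}$ one can compute either a vector of price at most $4\rho$, or a list that contains a 4-focus.*

*Proof:* Solve the linear program

$$\min_{x,\,y^i,\,\xi_i\ge0}\Big\{\frac u\rho|x|+\sum_{i\in U}\Big(\frac\ell\rho|y^i|+\xi_i\Big):\ A^i(x+y^i)+\xi_ie\ge e\ \ \forall i\in U\Big\}.$$

The choice $(y^i,\xi_i)=(0,1)$ is always feasible for scenario $i$. So an optimal solution has $|x|\le\rho$ and $|y^i|\le\rho/\ell$. If at least $\ell/2$ scenarios have $\xi_i=0$, add to $x$ the vectors $y^i$ of $\lceil\ell/2\rceil$ of them. The result has cost at most $2\rho$ and price at most $4\rho$.

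Otherwise, at least $\ell/2$ scenarios of $R$ have $\xi_i>0$. Let $(\lambda^i)$ be an optimal dual solution and put $w^i=(\rho/\ell)(A^i)^\top\lambda^i$. Dual feasibility gives

$$0\le w^i\le e\qquad\text{and}\qquad\sum_{i\in U}w^i\le(u/\ell)e.$$

If $i\in R$ and $\xi_i>0$, complementary slackness gives $|\lambda^i|=1$, and therefore $(w^i)^\top x^\circ\ge\rho/\ell$.

For each $(v_1,\dots,v_g)\in[n]^g$, list the vector with entries $\omega_i=1-\prod_j(1-w^i_{v_j})$. Its entries sum to at most $gu/\ell$. Now draw the $v_j$ independently from the probability vector $x^\circ$. Every $i\in R$ with $\xi_i>0$ has

$$\mathbb E[\omega_i]\ge1-(1-\rho/\ell)^g\ge g\rho/(2\ell).$$

Hence some listed vector is a 4-focus. $\square$

The second construction removes the factor $n^g$. Its third step is a fingerprint argument in the style of [2, 11, 15].

**Lemma 6** *Suppose $g\rho\le\ell$. In expected time $(2mk)^{2g}\,\mathrm{poly}$ one can compute either a vector of price at most $8m\rho$, or a list that contains a $\kappa$-focus with $\kappa=1536\,m\Lambda^3$.*

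*Proof:* We consider only the rows owned by $U$. There are at most $mu\le2mk$ of them. Put

$$L_a=\lceil\ell/(a\rho)\rceil\qquad\text{and}\qquad B=\lceil4m\Lambda u/\ell\rceil,$$

and call a level $a$ *cheap* if $L_a\le g$.

*Step 1: removing large atoms.* While some atom $(v,a)$ contains at least $u/(a\rho)$ rows, buy it and delete those rows. This costs at most $\rho/u$ per row, and at most $m\rho$ in total. From now on, deleted rows are ignored. Every atom of level $a$ then has fewer than $u/(a\rho)$ rows.

*Step 2: containers.* Fix a set $Q$ of rows and a cheap level $a$. We define which sets $J\subseteq Q$ with $|J|\le L_a$ are *extendable*, by downward induction on $|J|$. A set of size $L_a$ is extendable if it lies in an atom of level $a$. A smaller set $J$ is extendable if

$$E(J)=\{r\in Q\setminus J:\ J\cup\{r\}\text{ is extendable}\}$$

has at least $BL_a$ elements. Call $Q$ *tame* if $\emptyset$ is not extendable at any cheap level. All of this can be computed in time $(2mk)^g\,\mathrm{poly}$.

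Let $Q$ be tame. Its *containers* at level $a$ are the sets $J\cup E(J)$ with $|J|<L_a$ and $J$ not extendable. There are at most $(2mk)^{L_a}$ containers, each of size at most $(B+1)L_a$.

For every atom $S$ of level $a$, the set $S\cap Q$ lies in a container. To see this, take a maximal set $J$ among the non-extendable subsets of $S\cap Q$ of size at most $L_a$. One exists because $Q$ is tame. Subsets of $S\cap Q$ of size $L_a$ are extendable, so $|J|<L_a$. By maximality, $S\cap Q\subseteq J\cup E(J)$.

*Step 3: sparse sets lie in few tame sets.* Call a set $I$ of rows *sparse* if it has fewer than $L_a$ rows in every atom of level $a$, for every $a$. Fix $W\subseteq U$. Given a sparse set $I$ of rows owned by $W$, we compute a tame set $Q\supseteq I$ as follows.

Start with $Q$ equal to all rows owned by $W$. While $Q$ is not tame, perform the following round. Take the smallest cheap level $a$ at which $\emptyset$ is extendable, and set $J=\emptyset$. As long as $E(J)$ meets $I$, add an element of $E(J)\cap I$ to $J$. The set $J$ remains an extendable subset of $I$, so by sparsity it never reaches size $L_a$. When $E(J)\cap I=\emptyset$, remove $E(J)$ from $Q$. This removes at least $BL_a$ rows, none of them in $I$.

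Record a round by the elements of $J$ followed by a stop symbol. This uses at most $L_a$ symbols. The whole record determines the final $Q$, and its length is at most $mu/B\le\ell/(4\Lambda)$. Including a blank for padding, there are at most $2mk+2\le2^\Lambda$ symbols. Hence, for fixed $W$, at most $2^{\ell/4}$ sets $Q$ can arise as $I$ varies.

*Step 4: exhausting $U$.* Put $h=\lceil\ell/2\rceil$ and $W=U$. While $|W|\ge h$, perform the following trial.

Choose a uniformly random set $P$ of $h$ scenarios of $W$. While some atom $(v,a)$ contains at least $L_a$ rows of $P$ not yet covered in this trial, tentatively buy it. This costs at most $\rho/\ell$ per row, and at most $m\rho$ in total. The uncovered rows of $P$ form a sparse set $I$.

If at least $h/2$ scenarios of $P$ own no row of $I$, return these atoms together with those of Step 1. They cost at most $2m\rho$ and satisfy at least $\ell/4$ scenarios, so their price is at most $8m\rho$.

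Otherwise discard the tentative atoms, compute $Q\supseteq I$ by Step 3, and let $W_Q$ be the set of its owners. Then $|P\cap W_Q|\ge h/2$. If $|W_Q|>|W|/16$, store $Q$ and remove $W_Q$ from $W$. If not, the trial *fails*.

For a fixed $Q$ with $|W_Q|\le|W|/16$, the probability that $|P\cap W_Q|\ge h/2$ is at most $2^h16^{-h/2}\le2^{-\ell/2}$. By Step 3, a trial therefore fails with probability at most $2^{-\ell/4}\le2^{-1/4}$. Each stored set shrinks $W$ by a factor of at least $16/15$. So at most $16\Lambda$ sets are stored, and the expected number of trials is $O(\Lambda)$.

*Step 5: the list.* If Step 4 returns no vector, we list two kinds of weight vectors, each equal to zero where no weight is specified.

- For each atom whose level $a$ is not cheap, put weight $ga\rho/\ell<1$ on the owners of its rows.
- For each stored $Q$, each cheap level $a$, and each sequence of $j_a=\lceil g/L_a\rceil$ containers at that level, put weight $1/(12m\Lambda)$ on the owners of their union.

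Vectors of the first kind have total weight at most $gu/\ell$ by Step 1. For the second kind, $j_aL_a\le2g$. So the union has at most $2g(B+1)\le12m\Lambda gu/\ell$ rows, and the same bound holds. There are at most $(2mk)^{2g}$ sequences for each $Q$ and $a$.

It remains to find a listed vector with enough weight on $R$. Step 4 ends with $|W|<\ell/2$, so some stored $Q$ has a set $R'\subseteq R$ of at least $\ell/(32\Lambda)$ owners. For $i\in R'$, fix a row $r_i\in Q$ owned by $i$, and put

$$p_{ia}=\sum_{v:\ r_i\in(v,a)}x_v^\circ.$$

Since $x^\circ$ satisfies $r_i$, we have $\sum_a\min\{1,ap_{ia}\}\ge1$. Thus some level $a$ has

$$\sum_{i\in R'}\min\{1,ap_{ia}\}\ge\frac\ell{32\Lambda^2}.\tag{3}$$

If $v$ is drawn from $x^\circ$, the atom $(v,a)$ contains $r_i$ with probability $p_{ia}$.

*Case 1.* $L_a>g$. By (3), some atom of level $a$ contains at least $\ell/(32\Lambda^2a)$ of the rows $r_i$. Its listed vector puts weight at least $g\rho/(32\Lambda^2)$ on $R$.

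*Case 2.* $L_a=1$. There is only one container, and it holds every $r_i$ with $p_{ia}>0$. By (3), there are at least $\ell/(32\Lambda^2)\ge g\rho/(32\Lambda^2)$ such rows.

*Case 3.* $2\le L_a\le g$. Then $L_a\le2\ell/(a\rho)$, so $j_a\ge ga\rho/(2\ell)$. Draw $j_a$ atoms of level $a$ independently as above. Their union contains $r_i$ with probability at least

$$\tfrac12\min\{1,j_ap_{ia}\}\ge\frac{g\rho}{4\ell}\min\{1,ap_{ia}\}.$$

By (3) and Step 2, some $j_a$ containers together hold at least $g\rho/(128\Lambda^2)$ of the rows $r_i$.

In Cases 2 and 3, a vector of the second kind puts weight at least $g\rho/(1536\,m\Lambda^3)$ on $R$. $\square$

### 2.5 Bicriteria analysis

*Proof of Theorem 1:* By Lemma 1, it suffices to bound the cost of the output of Algorithm 1 on a reduced instance. There are at most $k$ iterations.

For (i), use the vector of Lemma 3 as the only candidate. In the last iteration $\ell\ge1+\lfloor\sigma k\rfloor-k$, so $2k/\ell\le2\Gamma$. Every iteration multiplies $\ell$ by at most $3/4$. Hence, $j$ iterations before the last one, $u/\ell\le2k/\ell\le2\Gamma(3/4)^j$. Since $1-1/m\ge1/2$, the costs are bounded by a geometric series with sum $O(\Lambda_0\Gamma^{1-1/m})$.

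For (ii) and (iii), take $\sigma=1$ and generate the candidates as follows.

- If $\ell\le g\rho$, compute a cheapest vector satisfying each set of $\min\{g,\ell\}$ scenarios of $U$. A subset of $R$ costs at most 1, which gives price at most $\rho$. This takes time $(2k)^g\,\mathrm{poly}$.
- If $\ell\ge g\rho^2$, then $(u/\ell)^{1-1/m}\le\rho$ by (2). Lemma 3 gives price $O(\Lambda\rho)$.
- Otherwise, use Lemma 5 for (ii) and Lemma 6 for (iii). If a list is returned, run the procedure of Lemma 4 on every member.

The least price is $O(\Lambda\rho)$ in (ii) and $O(m\Lambda^4\rho)$ in (iii). An iteration costs its price times $\min\{\ell,s(x)\}/\ell$, and it decreases $\ell$ by at least $s(x)$. These fractions therefore sum to at most $\sum_{j\le k}1/j\le\Lambda$. Since $\rho=O((k/g)^\theta)$, the bounds follow. $\square$

*Proof of Corollary 1:* Let $g=\lceil k(Cm\Lambda^5/\gamma)^{1/\theta}\rceil$, where $C$ is the constant in Theorem 1(iii). If $g\le k$, apply that result. Otherwise, let $\hat x$ solve the linear programming relaxation of (1). Enumerate which of the fewer than $2k$ scenarios violated by $2\hat x$ are to be satisfied, and solve a linear program for each choice. This gives ratio 3 in time $4^k\,\mathrm{poly}$. In both cases the time is $(2mk)^{2g}\,\mathrm{poly}$, and the ceiling in $g$ contributes only a polynomial factor. $\square$

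## 3 Optimality of the exponents

The *randomized exponential time hypothesis* (rETH) asserts that there is $\delta_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{\delta_0\nu})$ (cf. [9]).

**Theorem 2** *Assume rETH. Fix $m\ge2$, $0<\beta<\theta$, $\alpha>\beta m/(m-1)$ and $0<\eta<1-\beta/\theta$. No randomized algorithm computes a $(1+k^{-\alpha},k^\beta)$-approximate solution of (1) with probability at least $2/3$ in time*

$$2^{k^{1-\beta/\theta-\eta}}\,\mathrm{poly}.$$

*This holds even when $c=e$, $b^i=e$ and all $A^i$ are 0/1 matrices.*

We start from the quasi-linear PCP theorem [3, 7], in the form stated in [8, Theorem 6]. There are constants $\zeta,d_0,c_0>0$ and a polynomial time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas $\varphi$ with $O(\nu\log^{c_0}\nu)$ clauses, in which each variable occurs at most $d_0$ times. If the input is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least a $\zeta$ fraction of the clauses of $\varphi$. We call this the *negative case*.

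Following Dinur and Manurangsi [8], we work with partial assignments on random parts of $\varphi$. Our setting needs an agreement argument that allows many assignments on each part. We then hash the assignments to keep the number of scenarios small. Auxiliary symbols from Section 2 are reused below with new meanings.

### 3.1 The construction

Let $\Omega$ be the set of all variables and clauses of $\varphi$, and let $M=|\Omega|$. At least $M/4$ of its elements are clauses. By taking disjoint copies, we may assume $\nu\le M=O(\nu\log^{c_0}\nu)$. Fix constants $c_1>0$ and $\delta\in(0,1/2)$, to be chosen later, and put

$$t=\lceil M^{c_1}\rceil,\qquad q=\lceil t^{m/(m-1)}\rceil,\qquad p=(\log M)^{-c_0-1},$$

$$\Delta=\lceil\log^2M\rceil,\qquad R=\lceil(\log\log M)^2\rceil,\qquad s=\lceil2p^{-R}\ln M\rceil.$$

Then $pM=o(\nu)$, and $\Delta$, $R$ and $s$ are $M^{o(1)}$. All statements below are for sufficiently large $M$.

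There are $mt$ *nodes*, arranged in $m$ layers of size $t$. All the following random choices are independent.

- Choose $t^2$ *tests*, each consisting of one uniformly random node from every layer. Repeated tests are treated as distinct.
- For each node $u$, form $\Omega_u$ by including each element of $\Omega$ with probability $p$. Let $Y_u$ be the set of variables that belong to $\Omega_u$ or occur in a clause of $\Omega_u$. For a test $T$, put $Y_T=\bigcap_{u\in T}Y_u$.
- For each test $T$ and each $j\in[M]$, choose a uniformly random function $h_{T,j}:\{0,1\}^{Y_T}\to[q]$.

A *label* is a pair $(u,f)$, where $f:Y_u\to\{0,1\}$ satisfies the clauses in $\Omega_u$. Our instance has a unit cost variable $x_{u,f}$ for each label. For every test $T$, $j\in[M]$ and $a\in[q]$, it has a scenario $(T,j,a)$ with the $m$ rows

$$\sum_{f:\ h_{T,j}(f|_{Y_T})=a}x_{u,f}\ge1\qquad\forall u\in T.$$

Thus $N=Mt^2q$. We set $\epsilon=1-1/q$, so that $k=\Theta(Mt^{1/\theta})$.

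If $\varphi$ is satisfiable, the restrictions of one satisfying assignment give $mt$ labels. They satisfy one scenario for each pair $(T,j)$. Hence $v^*\le mt$ in this case.

**Lemma 7** *With probability $1-o(1)$, the following hold.*

- *(a) $|\Omega_u|\le2pM$ for every node $u$.*
- *(b) Any two nodes lie together in at most $\Delta$ tests.*
- *(c) Every node set $X$, with parts $X_1,\dots,X_m$ in the layers, contains at most $6t^{2-m}\prod_i|X_i|+\Delta|X|$ tests.*
- *(d) For any pairwise disjoint node sets $P_1,\dots,P_s$ of size at most $R$, the set $\bigcup_i\bigcap_{u\in P_i}\Omega_u$ misses at most $\sqrt M$ elements of $\Omega$. An intersection over an empty set is read as $\Omega$.*

*Proof:* Part (a) follows from the Chernoff bound. For (b) and (c), use the bound $\mathbb P\{\xi\ge y\}\le2^{-y}$, valid for a binomial variable $\xi$ and $y\ge6\mathbb E[\xi]$. The mean is at most 1 in (b), and equals $t^{2-m}\prod_i|X_i|$ in (c). The failure probabilities are at most $(mt)^22^{-\Delta}$ and $\sum_{i\ge1}(mt2^{-\Delta})^i$, respectively.

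For a fixed family in (d), the elements of $\Omega$ are missed independently, each with probability at most $(1-p^R)^s\le M^{-2}$. So more than $\sqrt M$ are missed with probability at most $M^{-\sqrt M}$. There are at most $(mt+1)^{Rs}=\exp(M^{o(1)})$ families. $\square$

### 3.2 Agreement among labels

An *agreement graph* is a multigraph on a set of labels in which each edge is marked with a test. An edge marked $T$ must join labels $(u,f)$ and $(u',f')$ with distinct $u,u'\in T$ and $f|_{Y_T}=f'|_{Y_T}$. The edges at any one vertex must have distinct marks.

The next proof obtains expansion by passing to a subgraph of maximal density, a device taken from Tomon [16].

**Lemma 8** *In the negative case, if (b) and (d) of Lemma 7 hold, every agreement graph with $L\le t^2$ vertices has at most $t^\delta L$ edges.*

*Proof:* Suppose not, and put $\tau=\delta/4$. Write $E[X]$ for the number of edges inside a vertex set $X$. Choose a nonempty $V$ that maximizes $E[V]/|V|^{1+\tau}$, let $G$ be the graph induced on $V$, and put $d=E[V]/|V|$. Then $d\ge t^{\delta-2\tau}=t^{\delta/2}$. Every degree in $G$ is at least $d$, since deleting a vertex of smaller degree would increase the ratio. Moreover,

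$$E[X]\le d|X|(|X|/|V|)^\tau\qquad\forall X\subseteq V.\tag{4}$$

*Short walks.* Let $F$ be a set of at most $d/(2\Delta)$ nodes. Obtain $G_F$ by deleting the labels on these nodes and all edges whose marks meet $F$. By (b), each remaining vertex loses at most $\Delta|F|\le d/2$ edges.

Let $B_i$ be the ball of radius $i$ around a vertex of $G_F$. Then $E[B_{i+1}]\ge d|B_i|/4$. By (4), the numbers $y_i=\log_2(|V|/|B_i|)$ satisfy $y_{i+1}\le(y_i+2)/(1+\tau)$. Hence

$$y_i\le2/\tau+(1+\tau)^{-i}\log_2|V|.$$

Put $\kappa=\lceil2^{1+2/\tau}\rceil$. For some $r=O(\log\log M)$, every ball of radius $r$ has at least $|V|/\kappa$ vertices. So among any $\kappa+1$ vertices of $G_F$, repetitions allowed, two are within distance $2r$.

*Linked labels.* Consider two labels of $G$ on distinct nodes $u,u'$. The *trace* of a walk between them is the set of nodes other than $u,u'$ that occur in its marks. A walk of length at most $2r+2$ has a trace of size at most $m(2r+2)\le R$. Call the labels *linked* if they are joined by $s$ such walks, repetitions allowed, with pairwise disjoint traces.

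If they are not linked, no such walk has an empty trace. The union of a maximal family of disjoint traces is then a *blocker*: it has at most $sR$ nodes and meets the trace of every such walk.

We claim that any $\kappa+1$ labels on distinct nodes include a linked pair. Otherwise, let $F$ consist of their nodes and of a blocker for each pair. Then $|F|=M^{o(1)}\le d/(2\Delta)$. By (b), each of these labels has an edge whose mark meets $F$ only in the label's own node. The other ends of these edges lie in $G_F$, and two of them are within distance $2r$ there. This gives a walk of length at most $2r+2$ between two of our labels whose trace avoids $F$, a contradiction.

The neighbors of any vertex lie on at least $d/\Delta\ge s^\kappa$ distinct nodes. The Ramsey number for an $s$-clique versus $\kappa+1$ independent vertices is at most $\binom{s+\kappa-1}{\kappa}\le s^\kappa$. Hence there are $s$ pairwise linked labels on distinct nodes.

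*Decoding.* Let $(u,f)$ and $(u',f')$ be linked, and let $y\in Y_u\cap Y_{u'}$. Suppose $y\in\Omega_w$ for every node $w$ in the trace of one of their $s$ walks. Then $y\in Y_T$ for every mark $T$ on that walk, so $f(y)=f'(y)$. By (d), two linked labels thus disagree on at most $\sqrt M$ variables.

Consequently, outside a set of $s^2\sqrt M$ variables, our $s$ labels agree with a single assignment. By (d) applied to singletons, all but $\sqrt M$ clauses belong to $\Omega_u$ for one of their nodes $u$. This assignment therefore falsifies at most $(1+d_0s^2)\sqrt M=o(M)$ clauses, which is impossible in the negative case. $\square$

### 3.3 The gap

**Lemma 9** *In the negative case, with probability $1-o(1)$, every $x\ge0$ that satisfies at least $Mt^2/2$ scenarios has $|x|\ge t^{2-2\delta}$.*

*Proof:* Fix tests and sets $\Omega_u$ satisfying Lemma 7. Let $W$ be a set of $L$ labels, with $1\le L\le t^2$. We bound the number of scenarios satisfied by its indicator vector.

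Call $(T,j,a)$ *accidental* if $W$ has one label on each node of $T$ such that their restrictions to $Y_T$ are pairwise distinct and are all mapped to $a$ by $h_{T,j}$.

Fix $j$. A satisfied scenario $(T,j,a)$ that is not accidental has two covering labels, on different nodes, with equal restrictions. Join them by an edge marked $T$. Different edges with the same mark come from different values of $a$, so they share no label. We obtain an agreement graph. By Lemma 8, summed over $j$, there are at most $Mt^\delta L$ such scenarios.

To count accidental scenarios, let $L_u$ be the number of labels of $W$ on node $u$, and put

$$\pi_u=\min\{1,L_u/q\},\qquad\mu=Mq\sum_T\prod_{u\in T}\pi_u.$$

Apply Lemma 7(c) to a random set containing each node $u$ independently with probability $\pi_u$, and take expectations. Since $q^{m-1}\ge t^m$ and $L\le t^2$,

$$\mu\le Mq\big(6t^{2-m}(L/q)^m+\Delta L/q\big)\le M(6+\Delta)L.$$

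Consider $y$ distinct scenarios. If all are accidental, choose witnessing labels for each, and retain only those on nodes with $L_u<q$. The retained labels prescribe distinct entries of the hash tables. Within one scenario this holds by definition. For two scenarios with the same $(T,j)$, it holds because the prescribed values differ.

A union bound over the retained labels shows that all $y$ scenarios are accidental with probability at most the product of their numbers $\prod_{u\in T}\pi_u$. So $W$ has at least $y$ accidental scenarios with probability at most $\mu^y/y!$. For $y=\lceil Mt^\delta L\rceil\ge6\mu$, this is at most $2^{-y}$. There are at most $(mt2^M)^L$ sets of $L$ labels. Hence, with probability $1-o(1)$, every set of $L\le t^2$ labels satisfies at most $2Mt^\delta L$ scenarios.

Now let $x$ satisfy at least $Mt^2/2$ scenarios. It is a fractional cover of their rows, of which there are at most $mN$. By Lovász's bound [12], these rows have an integral cover with $L\le(1+\ln(mN))|x|$ labels. We have just shown that $L\ge t^{2-\delta}/4$. Since $\ln(mN)=O(\log t)$, the lemma follows. $\square$

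*Proof of Theorem 2:* Choose a rational $\beta'>\beta$ with

$$\beta'm/(m-1)<\alpha\qquad\text{and}\qquad\beta'/\theta<\beta/\theta+\eta<1.$$

Choose $\delta$ with $\beta<\beta'(1-2\delta)$, and put $c_1=\beta'/(1-\beta'/\theta)$. Since $k=\Theta(Mt^{1/\theta})$, we have

$$t=\Theta(k^{\beta'})\qquad\text{and}\qquad M=\Theta(k^{1-\beta'/\theta}).$$

In particular $k^{-\alpha}\le1/(2q)$, and so $1-\sigma\epsilon\ge1/(2q)$ for $\sigma=1+k^{-\alpha}$.

Suppose the algorithm exists. Build the instance, stopping if Lemma 7(a) fails. Otherwise $|Y_u|\le6pM=o(\nu)$ for all $u$, so the construction takes time $2^{o(\nu)}$. Run the algorithm for its allotted time. This time is also $2^{o(\nu)}$, because $k^{1-\beta/\theta-\eta}=M^{1-\Omega(1)}$. Accept if it returns a vector that satisfies at least $Mt^2/2$ scenarios and costs less than $t^{2-2\delta}$.

If $\varphi$ is satisfiable, a $(\sigma,k^\beta)$-approximate solution satisfies at least $N/(2q)=Mt^2/2$ scenarios and costs at most $mtk^\beta<t^{2-2\delta}$. We then accept with probability at least $2/3-o(1)$. In the negative case, we accept with probability $o(1)$ by Lemma 9. After a constant number of repetitions, this contradicts rETH. $\square$

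These instances have $\epsilon$ close to 1. Adding scenarios with $b^i=0$ brings $\epsilon$ below any positive constant without changing $k$ or the conclusion.

## 4 Directions for further research

Theorems 1 and 2 identify the exponent of the running time for each fixed $m$, under rETH. Three questions remain. First, when $m$ grows polynomially with $k$, part (ii) of Theorem 1 pays $n^g$ in time, while part (iii) pays a factor $m$ in the ratio. We do not know whether both losses can be avoided together. Second, the instances of Section 3 have a number of variables that is superpolynomial in $k$, so faster algorithms may exist when $n$ is polynomial in $k$. Third, for general coefficients the logarithm in Theorem 1(i) prevents an improvement over $\Gamma$ at constant $\sigma$. It would be useful to know whether this logarithm is necessary.

## References

[1] S. Ahmed and W. Xie. Relaxations and approximations of chance constraints under finite distributions. *Mathematical Programming*, 170:43–65, 2018.

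[2] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

[3] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38:551–607, 2008.

[4] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *SODA*, 2017. arXiv:1611.07866.

[5] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *APPROX*, 2023. arXiv:2302.00213.

[6] M. Cygan, F. Grandoni, S. Leonardi, M. Mucha, M. Pilipczuk, and P. Sankowski. Approximation algorithms for union and intersection covering problems. In *FSTTCS*, 2011. arXiv:1102.5105.

[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[8] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*, 2018. arXiv:1805.03867.

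[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[10] N. Jiang and W. Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Operations Research*, 70(6), 2022. arXiv:2012.04763.

[11] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[12] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[13] F. Qiu, S. Ahmed, S. S. Dey, and L. A. Wolsey. Covering linear programming with violations. *INFORMS Journal on Computing*, 26:531–546, 2014.

[14] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.

[15] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

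[16] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. arXiv:2201.12309, 2022.

[17] W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68:516–533, 2020.
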